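# HOW MUCH CAN FIXING AN UNKNOWN SPEED UP OVERRELAXATION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A consistent system whose matrix is the Laplacian of a connected, positively weighted graph can be solved by successive overrelaxation either as it stands or with one unknown held fixed. Kahan found an example in which the second way is almost twice as fast as the first when each uses its best constant relaxation factor. This gain is shown here never to exceed 6, whatever the graph and the ordering. In the limit of slow convergence, the largest possible gain exceeds $5/2$ and is at most $3\sqrt3/2=2.598\ldots$; its exact value is left open. The proof also shows that, in every ordering, overrelaxation on the singular Laplacian attains a rate at least proportional to the square root of the normalized spectral gap, and it gives the best constant for small gaps.

---

Discrete Neumann problems and networks lead to consistent systems

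$$Ay=c$$

in which $A$ is real, symmetric, positive semi-definite, singular and irreducible, has order $N\ge2$, and has no positive off-diagonal element. Call such a matrix a *Laplacian*. Successive overrelaxation is unaffected by diagonal scaling, so we may write

$$A=I-L-L^T$$

with $L\ge0$ strictly lower triangular. The ordering of the unknowns is arbitrary. Let $\lambda$ be the smallest positive eigenvalue of $A$.

The *unrestricted* iteration relaxes every unknown in turn with a factor $\omega\in(0,2)$. Its rate $R(\omega)$ is minus the logarithm of the spectral radius of one sweep, acting on errors modulo the null space of $A$. The *restricted* iteration never changes the $p$-th unknown. It is overrelaxation for the matrix $A_p$ obtained by deleting row and column $p$, and its rate will be called $R_p(\omega)$. Put

$$R=\sup_\omega R(\omega),\qquad R_p=\sup_\omega R_p(\omega).$$

The smallest eigenvalue of $A_p$ is at most $\lambda$, so restriction looks harmful, and Forsythe and Wasow (1960) discouraged it. Yet Kahan (1966, section 3) found that $R_p/R\to2$ for a long cycle in its natural order. He offered this only as a counter-example. The question taken up here is how large the gain $R_p/R$ can be.

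The closest earlier result concerns the non-singular side. Let $\mu$ be the spectral radius of $I-A_p$, and let $\sigma=\sqrt{1-\mu^2}$. By theorems of Kahan (1958) and Varga (1959; 1962, Ch. 4), applied to the irreducible blocks of $A_p$,

$$\operatorname{artanh}\sigma\le R_p\le2\operatorname{artanh}\sigma \tag{1}$$

in every ordering. Consistent orderings attain the upper bound (Young, 1954).

For a consistently ordered singular matrix, Young's theory gives $R\sim2\sqrt{2\lambda}$ as $\lambda\to0$; see Hadjidimos (1985). Periodic problems in one dimension were studied by Ishihara and Yamamoto (1994). For arbitrary orderings, the bounds known to me, such as those in Oswald and Zhou (2017), are linear in $\lambda$. The proof of (1) does not carry over, because the eigenvectors of the sweep need not be orthogonal to the null vector of $A$.

There are four sections. Section 1 obtains a singular counterpart of the lower bound in (1). For small $\lambda$, every ordering achieves one quarter of Young's rate, and Kahan's cycle achieves no more.

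Section 2 bounds the gain by 6 for every Laplacian, and by $3\sqrt3/2+o(1)$ as $R\to0$.

Section 3 exhibits Laplacians whose gain exceeds $5/2$. Thus Kahan's factor 2 is not the largest, and the constant $3\sqrt3/2$ is within four per cent of the truth.

Section 4 shows that the sign condition on $A$ cannot be dropped, and states what remains open.

## 1.) The Unrestricted Iteration in Any Ordering

Write $\tau=(2-\omega)/\omega$ and $\|e\|_A=(e^*Ae)^{1/2}$, and let $e_m$ be the error after $m$ unrestricted sweeps. This section proves the following.

**(A)** *For every Laplacian and $1\le\omega<2$,*

$$\|e_m\|_A\le2\gamma^m\|e_0\|_A,\qquad\text{where}\qquad\frac{1-\gamma^2}{1+\gamma^2}=\frac{2\lambda\tau}{\tau^2+2\lambda}.$$

*In particular, if $\lambda\le\frac12$ and $\tau=\sqrt{2\lambda}$, then $\tanh R(\omega)\ge\sqrt{\lambda/2}$ and*

$$\|e_m\|_A\le2\exp\left(-m\sqrt{\lambda/2}\right)\|e_0\|_A .$$

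*These bounds stay valid if $\lambda$ is replaced by a smaller positive number. For the uniform cycle in its natural order, $R=(1+O(1/N))\sqrt{\lambda/2}$.*

The first step is to eliminate the null vector. Let $u>0$ be the unit vector with $Au=0$. Put $S=L^T-L$ and $g=Su$, so that $g\perp u$. Since $2(I/\omega-L)=\tau I+S+A$, a sweep satisfies

$$(\tau I+S)(e_{m+1}-e_m)=-A(e_{m+1}+e_m).$$

Write $e_m=\beta_mu+v_m$ with $v_m\perp u$. The component of this equation along $u$ says that

$$\tau(\beta_{m+1}-\beta_m)=g^T(v_{m+1}-v_m).$$

The remaining component then becomes

$$(H+A)v_{m+1}=(H-A)v_m,\qquad H=\tau I+S_\perp+gg^T/\tau ,$$

where $S_\perp$ is the compression of $S$ to $u^\perp$. On $u^\perp$ define $Z=A^{-1/2}HA^{-1/2}$. Each sweep multiplies $A^{1/2}v_m$ by $(Z+I)^{-1}(Z-I)$. Such a Cayley transform is familiar from the definite case; singularity adds the term $gg^T/\tau$.

For a complex unit vector $v\perp u$ define real numbers by

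$$a=v^*Av,\qquad ib=v^*Sv,\qquad k=|g^Tv|,\qquad X=\tau+k^2/\tau .$$

The field of values of $Z$ consists of the numbers $\xi=(X+ib)/a$. The inequality $|\xi-1|\le\gamma|\xi+1|$ describes a disc when $\gamma<1$, and it is equivalent to

$$\Phi(v)\equiv\frac{2aX}{X^2+a^2+b^2}\ge\frac{1-\gamma^2}{1+\gamma^2}.$$

By a theorem of Okubo and Ando (1975), if the field of values of $Z$ lies in a closed disc on which a rational function $f$ is bounded by $M$, then $\|f(Z)\|\le2M$. Therefore

$$\min_v\Phi(v)\ge\frac{1-\gamma^2}{1+\gamma^2}\quad\text{implies}\quad\|e_m\|_A\le2\gamma^m\|e_0\|_A . \tag{2}$$

In particular $\tanh R(\omega)\ge\min_v\Phi(v)$.

The second step uses the signs. For real $\theta$ let

$$B_\theta=e^{i\theta}L+e^{-i\theta}L^T=(I-A)\cos\theta-iS\sin\theta .$$

Because $L\ge0$, we have $x^*B_\theta x\le|x|^T(I-A)|x|$. This is at most $x^*x$ for every $x$, and at most $\mu x^*x$ when $x_p=0$.

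Let $C_\theta$ be the $2\times2$ compression of $B_\theta$ to the basis $u,v$. Its diagonal elements are $\cos\theta$ and $(1-a)\cos\theta+b\sin\theta$, and its other two elements have modulus $k|\sin\theta|$.

The matrix $I-C_\theta$ is positive semi-definite. Dividing its determinant by $1-\cos\theta$, and using continuity at $\theta=0$, gives

$$(1-a+k^2)\cos\theta+b\sin\theta\le1-k^2\qquad\text{for all }\theta .$$

Hence

$$2k^2\le a\le2\qquad\text{and}\qquad b^2\le(a-2k^2)(2-a). \tag{3}$$

The span of $u$ and $v$ contains a non-zero vector with $x_p=0$, so $C_\theta-\mu I$ is not positive definite. This gives an inequality needed in section 2:

$$(1-a)\cos\theta+b\sin\theta-\mu\le\frac{k^2\sin^2\theta}{\cos\theta-\mu}\qquad\text{whenever }\cos\theta>\mu . \tag{4}$$

By (3), the denominator of $\Phi$ is at most $D=(\tau-k^2/\tau)^2+2a(1+k^2)$. Moreover

$$X(\tau^2+2a)-\tau D=\frac{k^2}{\tau}\left[3\tau^2+2a(1-\tau^2)-k^2\right].$$

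When $\tau\le1$ the bracket is at least $\min(3,2a)-k^2\ge0$. Consequently

$$\Phi(v)\ge\frac{2a\tau}{\tau^2+2a}. \tag{5}$$

Since $a\ge\lambda$, the bounds in (A) follow from (2).

The cycle remains to be treated. For later use, allow it weights. Let its vertices be relaxed in the order $0,1,\dots,n-1$, and let $w_j=w_{j+n}$ be the weight of the edge from $j-1$ to $j$. In the unscaled variables, $\varepsilon\ne0$ is an eigenvalue of the sweep exactly when

$$\frac{\varepsilon+\omega-1}{\omega}(w_j+w_{j+1})y_j=\varepsilon w_jy_{j-1}+w_{j+1}y_{j+1},\qquad y_{j+n}=\varepsilon y_j ,$$

has a non-zero solution. With $\varepsilon=e^{-2s}$ and $y_j=e^{-sj}G_j$, this reads

$$(\cosh s-\tau\sinh s)(w_j+w_{j+1})G_j=w_jG_{j-1}+w_{j+1}G_{j+1},\qquad G_{j+n}=e^{(n-2)s}G_j . \tag{6}$$

Take equal weights and $n=N$. The sequence $G_j=e^{(s-i\varphi)j}$, with $\varphi=(2\pi-2is)/N$, satisfies (6) provided

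$$s=\operatorname{artanh}\frac{1-\cos\varphi}{\tau-i\sin\varphi}.$$

On the disc $|s|\le4/N$, and uniformly in $\tau>0$, the right-hand side equals

$$\frac{2\pi^2/N^2}{\tau-2\pi i/N}\,(1+O(1/N)).$$

For large $N$ it maps that disc into itself, so it has a fixed point $s\ne0$. Thus, for every $\omega$,

$$R(\omega)\le2\operatorname{Re}s\le\pi/N+O(N^{-2}).$$

Since $\sqrt{\lambda/2}=\sin(\pi/N)$ for this cycle, (A) is proved.

One consequence is a test valid in every ordering: *if $16(1-\mu)\le\lambda\le\frac12$, then $R\ge R_p$.* Indeed (1) gives

$$\tanh R_p\le2\sigma\le\sqrt{8(1-\mu)}\le\sqrt{\lambda/2}.$$

## 2.) A Limit to the Gain

**(B)** *For every Laplacian, every ordering and every $p$, we have $R_p\le6R$. Moreover, for each $\eta>0$ there is an $R_0>0$, depending only upon $\eta$, such that*

$$R<R_0\quad\text{implies}\quad R_p\le\left(\tfrac{3\sqrt3}{2}+\eta\right)R .$$

We begin with the second assertion. If $R\to0$, then $\lambda\to0$ by (A) with $\omega=1$. Hence $\sigma\to0$, because $1-\mu\le\lambda$. Put

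$$t_*=\frac{\sqrt2+\sqrt3}{3}=1.0487\ldots,\qquad c_*=\frac4{3\sqrt3}=0.7698\ldots,$$

and choose $\tau=t_*\sigma$. By (1) and (2), it suffices to show that $\liminf\Phi(v)/\sigma\ge c_*$ along any sequence of matrices, indices $p$ and vectors $v$ for which $\sigma\to0$.

Along a subsequence with $a/\sigma^2\to\infty$, inequality (5) gives $\liminf\Phi/\sigma\ge t_*>c_*$. Otherwise (3) lets us pass to a subsequence along which

$$2a/\sigma^2,\qquad b/\sigma,\qquad2k/\sigma,\qquad X/\sigma$$

all converge. For the rest of this argument let $a,b,k,X$ denote their limits. Then

$$X=X(k)=t_*+\frac{k^2}{4t_*},\qquad\frac{\Phi}{\sigma}\to\Psi=\frac{aX}{X^2+b^2}.$$

Taking limits in (3), and in (4) with $\theta=\sigma\vartheta$, gives

$$a\ge k^2+b^2,\qquad a\ge1-\vartheta^2+2b\vartheta-\frac{k^2\vartheta^2}{1-\vartheta^2}\quad(|\vartheta|<1). \tag{7}$$

Note that $X>c_*$ and that $1/X(1)=0.7769\ldots>c_*$.

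*Case 1:* $k\ge1$. The first inequality in (7) gives $\Psi\ge\min(k^2/X,\,X)$. Since $k^2/X(k)$ increases with $k$, we have $\Psi>c_*$.

*Case 2:* $k<1$. If $b^2<4(1-k)$, choose $\vartheta=b/2$. Then $1-\vartheta^2>k$, and so

$$a\ge1+(3-k)b^2/4 .$$

For larger $b^2$ use $a\ge k^2+b^2$. These two lower bounds are linear in $b^2$, and both equal $(2-k)^2$ at $b^2=4(1-k)$. A quotient of linear functions is monotonic, so

$$\Psi\ge\min\left\{\frac1X,\ \frac{(2-k)^2X}{X^2+4(1-k)},\ X\right\}.$$

Only the middle term needs attention. Because $X(2/3)=2/\sqrt3$, the quartic

$$(2-k)^2X(k)-c_*\left[X(k)^2+4(1-k)\right]$$

vanishes at $k=2/3$ together with its derivative. Its quotient by $(k-2/3)^2$ is, to four decimals,

$$0.1946\,k^2-0.6940\,k+0.6055 ,$$

which exceeds $0.1$ on $[0,1]$. Hence $\Psi\ge c_*$, and the second assertion is proved.

The first assertion needs one more estimate, for use when $\mu$ is small:

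$$e^{-R(1)}\le2\mu . \tag{8}$$

Suppose instead that the sweep with $\omega=1$ has an eigenvalue $1/x$ with $2\mu<1/|x|<1$. Its eigenvector satisfies $e=(L+xL^T)e$. Because $|x|\mu<\frac12$, a Neumann series expresses all the other components in terms of $e_p$. The $p$-th equation becomes $F(x)=1$, where

$$F(x)=\sum_{j\ge1}f_jx^j .$$

Here $f_j\ge0$ is the total weight of the walks which leave $p$, end at their first return to $p$, and use elements of $L^T$ exactly $j$ times. The equation $Au=0$ shows that $F(1)=1$.

Let $B=I-A_p$, and let $q$ be the $p$-th column of $I-A$ without its $p$-th element. A closed walk of length $l+2$ uses $L^T$ at most $l+1$ times. Therefore

$$\sum_{j>m}f_j\le\sum_{l\ge m}q^TB^lq=q^TB^m(I-B)^{-1}q\le\mu^mq^T(I-B)^{-1}q=\mu^m .$$

It follows that

$$\left|\frac{1-F(x)}{1-x}\right|=\Big|1+\sum_{m\ge1}x^m\sum_{j>m}f_j\Big|\ge1-\sum_{m\ge1}(|x|\mu)^m>0 .$$

This contradiction proves (8).

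Now (1) gives $e^{-R_p}\ge\mu^2/(1+\sigma)^2\ge\mu^2/4$. If $\mu\le\frac14$, then (8) yields $e^{-6R}\le64\mu^6\le\mu^2/4$. If $\frac14\le\mu\le\frac12$, then (A) with $\omega=1$ yields

$$e^{-6R}\le(5-4\mu)^{-3}\le\mu^2/4 ,$$

because $\mu^2(5-4\mu)^3$ increases on that interval from the value 4. Finally, if $\mu\ge\frac12$, put $d=\sqrt{(1-\mu)/2}\le\frac12$. Then (A) gives $\tanh R\ge d$, and

$$\tanh3R\ge\frac{d(3+d^2)}{1+3d^2}\ge d(2-d^2)\ge2d\sqrt{1-d^2}=\sigma\ge\tanh(R_p/2).$$

In all three ranges $R_p\le6R$.

## 3.) An Example Whose Gain Exceeds 5/2

Take two cycles of $n$ edges each which share a single vertex $p$. Put $h=2\pi/n$, and give the $j$-th edge from $p$ in each cycle the weight

$$w_j=w\big((j-\tfrac12)h\big),\qquad w(x)=e^{\cos x}.$$

Relax $p$ first, then go around one cycle, and then around the other.

**(C)** *For these Laplacians, $R\to0$ and $\liminf R_p/R>5/2$ as $n\to\infty$.*

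The restricted iteration is the easier one. The matrix $A_p$ consists of two equal tridiagonal blocks. By Young's formulas, $R_p=2\operatorname{artanh}\sigma$, and

$$R_p(\omega)=-2\log\frac{\mu+\sqrt{\tau^2-\sigma^2}}{1+\tau}\qquad(\tau\ge\sigma), \tag{9}$$

which decreases as $\tau$ increases. Each block is the usual difference approximation to

$$G''-G'\sin x+\nu G=0 \tag{10}$$

on $[0,2\pi]$ with zero end values. If $\Lambda$ is the least eigenvalue $\nu$ of that problem, then $\sigma/h\to\sqrt\Lambda$ and $R_p/h\to2\sqrt\Lambda$.

To locate $\Lambda$, write $\xi=\cos x$ and take

$$\psi=\sin(x/2)\,\exp(-.277\xi+.0345\xi^2-.0025\xi^3).$$

Differentiation gives exactly

$$\frac{\psi'\sin x-\psi''}{\psi}=.6035+10^{-3}(1-\xi^2)(.771-.774\xi-1.416\xi^2+1.035\xi^3-.05625\xi^4).$$

Integrating against $w\psi$ times the positive eigenfunction shows that $\Lambda$ is an average of this expression. The even part of the product of the two parentheses lies in $[-.18,.771]$, and its odd part has modulus below $.3$. Therefore

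$$.603<\Lambda<.605 .$$

Put $\kappa=1.61$. Since $2\kappa\sqrt{.603}>5/2$, statement (C) will follow from

$$\limsup_{n\to\infty}R/h\le1/\kappa . \tag{11}$$

Two invariant subspaces of the unrestricted sweep are useful. On vectors that vanish at $p$ and are opposite on the two cycles, it acts as the restricted sweep, so $R(\omega)\le R_p(\omega)$. On vectors that are equal on the two cycles, it acts as the sweep for one cycle, so (6) applies.

In (6) put $\tau=ht$ and $s=hz/2$, so that $\varepsilon=e^{-hz}$. Then

$$\cosh s-\tau\sinh s=1-\tfrac12h^2\nu+O(h^4),\qquad\nu=tz-z^2/4 .$$

In the variables $G_j$ and $w_j(G_j-G_{j-1})/h$, the recurrence (6) is a consistent one-step scheme for (10), and its transfer matrices have determinant 1. So (6) is solvable exactly when $\chi_n(z,t)=0$, where $\chi_n$ is the trace of the transfer matrix over one period minus $2\cosh((n-2)s)$. These analytic functions converge, locally uniformly in $(z,t)$, to

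$$\chi(z,t)=\Delta(tz-z^2/4)-2\cosh\pi z ,$$

where $\Delta(\nu)$ is the trace of the monodromy matrix of (10).

The function $\sqrt w\,G$ satisfies a Hill equation with a smooth potential. Hence $\Delta(\nu)-2\cos(2\pi\sqrt\nu)\to0$ as $\nu\to\infty$ with $\operatorname{Im}\sqrt\nu$ bounded (Magnus and Winkler, 1966, Ch. 2). As the integer $l\to\infty$, therefore,

$$\chi(z+2il,t)\to-4\sinh(\pi t)\sinh\pi(z-t) \tag{12}$$

locally uniformly in $z$. In particular $\chi(\cdot,t)$ is not identically zero when $t>0$.

Suppose (11) were false. Then there would be a subsequence of factors $\omega_n$ with $R(\omega_n)>h/\kappa$ and $\tau_n/h\to t\in[0,\infty]$. When $0<t<\infty$, any zero $z\ne0$ of $\chi(\cdot,t)$ with $\operatorname{Re}z<1/\kappa$ gives a contradiction, since by Hurwitz's theorem it is a limit of zeros of $\chi_n(\cdot,\tau_n/h)$. Note that $1/\kappa>.62$.

*Case 1:* $t=0$. The $N-1$ eigenvalues that define $R(\omega)$ have product $(1-\omega)^N$. Hence $R(\omega_n)=O(\tau_n)=o(h)$, a contradiction.

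*Case 2:* $0<t<.62$. By (12), $\chi(\cdot,t)$ has zeros whose real parts tend to $t$.

*Case 3:* $t>1.14$. By (9),

$$\limsup R(\omega_n)/h\le2\left(1.14-\sqrt{1.14^2-\Lambda}\right)<.62 .$$

*Case 4:* $.62\le t\le1.14$. Here a zero will be constructed from a Fourier series. Introduce a complex parameter $Y$ and set

$$z=\frac{1+Y}{t-i-iY/2},\qquad K=1+\frac{1+Y}{1+2it},\qquad\beta=\frac1K=1+\frac{iz}2 .$$

Then $\nu=\beta^2+\beta Y$. The series

$$G=\sum_{j=-\infty}^{\infty}\frac{F_j}{j-\beta}\,e^{i(j-\beta)x}$$

satisfies $G(x+2\pi)=e^{\pi z}G(x)$. It solves (10) if the $F_j$ decay geometrically and

$$2c_jF_j=F_{j-1}-F_{j+1},\qquad c_j=-j+\frac{j+Y}{jK-1}. \tag{13}$$

Observe that $c_0=-Y$ and $c_1=2it$. For $j\ge1$ define continued fractions and coefficients by

$$r_{\pm j}=\frac1{c_{\pm j}+r_{\pm(j+1)}/4},\qquad F_0=1,\qquad F_{\pm j}=\pm\tfrac12r_{\pm j}F_{\pm(j-1)} .$$

These satisfy (13) for $j\ne0$. The equation for $j=0$ becomes

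$$Y=\frac{r_{-1}}4+\frac1{8it+r_2}. \tag{14}$$

Let $\langle c;\rho\rangle$ denote the closed disc with centre $c$ and radius $\rho$. Put $P_0=.687-.075i$ and $Q_0=-.72-.40i$. We seek a solution of (14) in the form

$$Y=\frac P4+\frac1{8it+Q},\qquad P\in\langle P_0;\rho_P\rangle,\qquad Q\in\langle Q_0;\rho_Q\rangle ,$$

with $\rho_P=.04$ and $\rho_Q=.33$. Writing $W=8it+Q_0$ and $Y_0=P_0/4+1/W$, we have

$$|Y-Y_0|\le\delta\equiv\frac{\rho_P}4+\frac{\rho_Q}{|W|(|W|-\rho_Q)}.$$

As $t$ varies, $1/W$ and $1/(1+2it)$ describe minor arcs of circles. Each therefore stays in the disc that has the chord of its arc as a diameter. The enclosures below follow from this remark and the rules

$$\frac1{\langle c;\rho\rangle}=\frac{\langle\bar c;\rho\rangle}{|c|^2-\rho^2},\qquad\langle c;\rho\rangle\langle c';\rho'\rangle\subset\langle cc';\,|c|\rho'+|c'|\rho+\rho\rho'\rangle .$$

Radii have been enlarged to cover rounding.

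| | $.62\le t\le1.14$ | $.74\le t\le1$ |
|---|---|---|
| $Y$ | $\langle.150-.183i;\ .080\rangle$ | $\langle.154-.173i;\ .046\rangle$ |
| $K$ | $\langle1.241-.543i;\ .205\rangle$ | $\langle1.222-.543i;\ .103\rangle$ |
| $c_{-2}$ | $\langle2.475+.201i;\ .084\rangle$ | the same |
| $r_{-2}$ | $\langle.404-.033i;\ .031\rangle$ | the same |
| $c_{-1}$ | $\langle1.342+.165i;\ .073\rangle$ | $\langle1.342+.162i;\ .039\rangle$ |
| $r_{-1}$ | $\langle.687-.075i;\ .039\rangle$ | $\langle.686-.073i;\ .023\rangle$ |
| $c_3$ | $\langle-2.084+.478i;\ .232\rangle$ | the same |
| $r_3$ | $\langle-.467-.107i;\ .075\rangle$ | the same |
| $c_2$ | $\langle-.945+.643i;\ .333\rangle$ | $\langle-.976+.648i;\ .168\rangle$ |
| $r_2$ | $\langle-.768-.445i;\ .256\rangle$ | $\langle-.707-.402i;\ .122\rangle$ |

The rows for $r_{-2}$ and $r_3$ use the bounds $|r_{-3}|\le.4$ and $|r_4|\le.4$, which come from the first two rows as follows. For $j\ge4$,

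$$|c_j|\ge j-\frac{j+.32}{1.14j-1}>2.7 .$$

For $j\le-3$, both $|j|-Y$ and $|j|K+1$ have arguments smaller than $\pi/4$ in modulus, so $\operatorname{Re}c_j>3$. For all these $j$, the maps $r\mapsto1/(c_j+r/4)$ send $\langle0;.4\rangle$ into itself and contract uniformly. Hence the continued fractions converge and depend continuously upon $(P,Q)$, and the $F_j$ decay geometrically.

The first column shows that $(P,Q)\mapsto(r_{-1},r_2)$ maps $\langle P_0;.04\rangle\times\langle Q_0;.33\rangle$ into itself. Brouwer's theorem supplies a fixed point, and so a solution of (14). Thus $\chi(z,t)=0$. Because $K$ is not real, no $j-\beta$ vanishes and $z\ne0$. When $.74\le t\le1$, the second column shows that the fixed point lies in the smaller discs with $\rho_P=.026$ and $\rho_Q=.14$.

It remains to bound $\operatorname{Re}z$. With $C=2(\kappa t-1)-i(2t+\kappa)$, expansion gives

$$4\,|t-i-iY/2|^2\,(1-\kappa\operatorname{Re}z)=|Y-C|^2-\kappa^2(4t^2+1).$$

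So $\operatorname{Re}z<1/\kappa$ will follow from

$$E(t)\equiv\tfrac14|Y_0-C|^2-\kappa^2\left(t^2+\tfrac14\right)>\kappa\delta\sqrt{t^2+\tfrac14}+\tfrac14\delta^2 . \tag{15}$$

With coefficients rounded to the places shown,

$$E(t)=t^2-1.905268\,t+1.039119-\frac{.087591\,t+.002012}{t^2-.1\,t+.0106}.$$

On $[.62,1.14]$ this exceeds the convex function

$$E_1(t)=t^2-1.9053\,t+1.0391-\frac{.0876}{t-.112}.$$

We have $E_1(.74)>.037$, $E_1(1)>.035$, $E_1(.88)>.0227$ and $0<E_1'(.88)<.004$. On the right of (15), the term $\frac14\kappa\rho_P\sqrt{t^2+1/4}$ increases with $t$ and the rest decreases. Evaluating each part at the appropriate end of an interval gives these bounds.

| interval | $\rho_P$ | $\rho_Q$ | left side of (15) | right side of (15) |
|---|---|---|---|---|
| $[.62,\ .74]$ | $.04$ | $.33$ | $>.037$ | $<.0365$ |
| $[.74,\ 1]$ | $.026$ | $.14$ | $>.022$ | $<.019$ |
| $[1,\ 1.14]$ | $.04$ | $.33$ | $>.035$ | $<.031$ |

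Thus (15) holds throughout. Every case has led to a contradiction, which proves (11) and (C).

## 4.) A Negative Result and an Open Problem

Semi-definiteness alone supports neither (A) nor (B). For small $\alpha>0$, take the $3\times3$ matrix of rank two with elements $\cos((i-j)\alpha)$. Fixing any unknown leaves a consistently ordered matrix of order two, so $R_p\ge2\sin\alpha$.

The relevant eigenvalues of the unrestricted sweep are $(1-\zeta)/(1+\zeta)$, where $\zeta$ runs over the non-zero roots of $\det(A-\zeta(\tau I+S))$. These satisfy

$$\tau d-(3\tau^2+1)\zeta+\tau(\tau^2+3-d)\zeta^2=0,\qquad d=2\sin^2\alpha+\sin^22\alpha .$$

Their reciprocals add up to $(3\tau^2+1)/(\tau d)\ge2\sqrt3/d$. Whatever $\omega$ is used, one root therefore has $|\zeta|\le d/\sqrt3$. Hence $R=O(\alpha^2)$ although $\lambda\sim2\alpha^2$, and the gain is unbounded as $\alpha\to0$.

For Laplacians, let $\Gamma$ be the upper limit of $R_p/R$ as $R\to0$, taken over all matrices, orderings and fixed unknowns. Sections 2 and 3 prove that

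$$\frac52<\Gamma\le\frac{3\sqrt3}2 .$$

I have not determined $\Gamma$ exactly, and I do not claim that the weights in section 3 are the best. The constant 6, which covers rapidly convergent iterations too, can probably be reduced.
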